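\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Nset}{\mathcal{N}_\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dfn}{:=}
\newcommand{\db}{\delta^{\mathrm{b}}}
\newcommand{\ds}{\delta^{\mathrm{s}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\title{\LARGE \bf How much may a long sampling period vary?\\
Limits of control and reconfiguration\\ under controller-driven sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Fault-tolerant control under controller-driven sampling rests on the hypothesis that the plant, with the actuators that remain, can be stabilised for every sequence of sampling periods. We determine how far the periods may deviate from a large nominal value $h$ before the state can no longer be kept bounded. The controller measures the state, drives $m$ actuators through a zero-order hold, knows the next $p$ periods, and is otherwise arbitrary. The plant is linear, with a generic input matrix, no poles on the imaginary axis, and more than $m(p+1)$ unstable poles, all simple. We prove that the largest tolerable deviation is $e^{-\Lambda h}$ up to constant factors, where $m\Lambda$ is the sum of the real parts of all unstable poles except the $m(p+1)$ fastest. If some unstable poles are complex, a set of nominal periods of arbitrarily small density is excluded. Linear gains scheduled on the known periods achieve exponential setpoint tracking for deviations of the same order if $p=0$, if $m\le2$, or if no term of the sum exceeds $\Lambda$. For one actuator and real unstable poles we also find the exact constant.
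\end{abstract}

\section{Introduction}
\label{sec:intro}

A virtual actuator (VA) is a block placed between a faulty plant and its nominal controller so that the controller can stay in the loop \cite{steffen}. When several loops share a network, a central unit may also change the sampling period on-line to free bandwidth. Osella, Haimovich and Seron \cite{ohs} combined the two mechanisms and established stability and setpoint tracking for all sequences of periods from a given set. Their theorems assume that, for each fault, period-dependent gains exist which stabilise the faulty plant under arbitrary switching. This leaves the designer with three questions. How wide may the set of periods be? How much must it shrink when an actuator is lost? What is gained by deciding the periods in advance?

Most results on varying sampling rate (VSR) control are sufficient conditions; see the survey \cite{hetel}. Gains can be sought through linear matrix inequalities (LMIs) \cite{daafouz,sala}, Lie-algebraic solvability \cite{ho} or singular value assignment \cite{sevim}, and robust design for unmeasured jitter is treated in \cite{schwarzmann}. For general switched systems, \cite{essick} gives a hierarchy of LMIs for controllers with a finite preview of the modes, and \cite{alves} studies the role of memory. These works do not express the best attainable range of periods in terms of the plant.

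Limits of that kind are known for other imperfections of the loop, among them quantisation \cite{elia}, data rate \cite{nair}, the capacity of parallel input channels \cite{qiu}, delay \cite{middleton} and clock offsets \cite{okano}. In the first three, the decisive quantity is the sum of the growth rates of all the unstable modes. We are not aware of a corresponding law for variations of the sampling period.

In the present paper we establish such a law. Let the periods range over $[h-\delta,h+\delta]$, let $m$ actuators be available, and let the controller know the next $p$ periods. The case $p=0$ is sampling jitter, and $p=1$ is the controller-driven sampling of \cite{ohs}. Suppose that the plant has no imaginary poles and that its unstable poles $\lambda_1,\ldots,\lambda_n$, ordered by decreasing real part, are simple, with $n>m(p+1)$. Our main contribution is to show that, for a generic input matrix, the largest $\delta$ for which some controller keeps the state bounded is of order $e^{-\Lambda h}$, where
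\begin{equation}
  \label{eq:Lambda}
  \Lambda\dfn\frac1m\sum_{i=m(p+1)+1}^{n}\re\lambda_i .
\end{equation}
This holds for all large $h$ if the unstable poles are real, and for large $h$ away from resonances otherwise. Thus each period known in advance removes the $m$ fastest remaining poles from the sum, and the actuators share what is left equally, however unequal the poles are.

The upper bound applies to nonlinear controllers with unlimited memory and uses only $m+1$ distinct periods. If $p=0$, or $m\le2$, or $\re\lambda_{m(p+1)+1}\le\Lambda$, the same order is attained with setpoint tracking by static gains, which for $p=1$ are the gains required in \cite{ohs}. In the remaining case we prove setpoint tracking only for a smaller range of periods.

Section~\ref{sec:probform} states the problem. Section~\ref{sec:design} constructs coordinates in which both the controller and the worst sequence of periods can be read off. Section~\ref{sec:props} contains the main results, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusions} the conclusions.

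\section{Problem formulation}
\label{sec:probform}

\subsection{Continuous-time plant}

We consider the real plant
\begin{equation}
  \label{eq:plant}
  \dot x=Ax+Bu,\qquad u\in\R^m .
\end{equation}
The columns of $B$ correspond to the actuators that are working, so \eqref{eq:plant} describes either healthy operation or a persistent, correctly diagnosed fault. A setpoint is an equilibrium $(\bar x,\bar u)$ of \eqref{eq:plant}, and we translate it to the origin.

The $n$ eigenvalues of $A$ with positive real part are ordered by decreasing real part, with ties ordered by decreasing imaginary part. An integer $p\ge0$ is fixed throughout.

\begin{ass}
  \label{ass:poles}
  The matrix $A$ has no eigenvalues on the imaginary axis, $\lambda_1,\ldots,\lambda_n$ are distinct, and $d\dfn n-m(p+1)\ge1$.
\end{ass}

In modal coordinates, chosen real if the $\lambda_i$ are real, the unstable part of the plant is
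\begin{equation*}
  \dot x_u=A_ux_u+B_uu,\qquad A_u=\diag(\lambda_1,\ldots,\lambda_n).
\end{equation*}
Let $N\dfn m+d$, $\mu_i\dfn\lambda_{mp+i}$ and $\bar A\dfn\diag(\mu_1,\ldots,\mu_N)$. Let $\bar B=\col(\bar B_1,\bar B_2)$ consist of the last $N$ rows of $B_u$, with $\bar B_1$ square. We write $G_j$ for the $j$-th row of
\begin{equation*}
  G\dfn[\,-\bar B_2\bar B_1^{-1}\ \ I_d\,].
\end{equation*}

\begin{ass}
  \label{ass:gen}
  \begin{enumerate}[i)]
  \item For $j=0,\ldots,p$, rows $jm+1,\ldots,jm+m$ of $B_u$ are linearly independent.
  \item Let $1\le J\le d$, and let $\kappa_1,\ldots,\kappa_J$ be positive integers with sum $N'\le J+m$. Then the $N'$ rows $G_j\bar A^r$, with $j\le J$ and $0\le r<\kappa_j$, restricted to the first $N'$ columns, are linearly independent.
  \end{enumerate}
\end{ass}

This is a finite list of determinant tests, and it is what we mean by a generic input matrix.

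\begin{lem}
  \label{lem:gen}
  Under Assumption~\ref{ass:poles}, Assumption~\ref{ass:gen} holds for all real $B$ outside a proper algebraic subset. If $m=1$, it holds whenever $(A,B)$ is stabilisable.
\end{lem}
\begin{proof}
  Expand a determinant in ii) along its $J$ groups of rows. Each term assigns $\kappa_j$ columns to group $j$, and equals a product of entries of $G$ times nonzero Vandermonde determinants. In a nonzero term, a column $m+j\le N'$ must go to group $j$, which exists because $N'-m\le J$. The other columns fill the remaining places, and different ways of doing so give different monomials in the entries of $\bar B_2\bar B_1^{-1}$. Hence the determinant is a nonzero rational function of $B$, and so cannot vanish for all real $B$. The same is true of the determinants in i). If $m=1$ there is exactly one assignment, and stabilisability makes every entry of $B_u$ nonzero.
\end{proof}

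\subsection{Varying-sampling-rate controller with preview}

The input is $u(t)=u_k$ on $[t_k,t_{k+1})$, where $t_0=0$ and
\begin{equation*}
  t_{k+1}-t_k=h_k=h+\tau_k .
\end{equation*}
A \emph{controller with preview $p$} computes $u_k$ as an arbitrary function of $x(t_0),\ldots,x(t_k)$ and $h_0,\ldots,h_{k+p-1}$. The periods are dictated by the needs of the network, so the controller must succeed for all of their sequences.

We call $w_k\dfn(\tau_k,\ldots,\tau_{k+p-1})$ the \emph{window}. We write $w*\tau$ for the result of appending $\tau$ to $w$ and then deleting the first entry, so that $w_{k+1}=w_k*\tau_{k+p}$. For $p=0$ the window is empty.

The \emph{boundedness margin} $\db(h)$ is the supremum of the $\delta\in[0,h)$ for which some controller with preview $p$ keeps $x$ bounded, for every $x(0)$ and every sequence with $|\tau_k|\le\delta$. The \emph{setpoint margin} $\ds(h)$ is defined in the same way with the requirement $x(t)\to0$. Clearly $\ds(h)\le\db(h)$.

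\subsection{Virtual actuator gains}
\label{sec:va}

Let $A^{h_k}\dfn e^{Ah_k}$ and $B^{h_k}\dfn\int_0^{h_k}e^{At}B\,dt$. A \emph{scheduled gain} $u_k=K(w_k)x(t_k)$ produces
\begin{equation}
  \label{eq:cl}
  x(t_{k+1})=\big(A^{h_k}+B^{h_k}K(w_k)\big)x(t_k).
\end{equation}
For $p=1$, stability of \eqref{eq:cl} under arbitrary switching is the condition imposed in \cite{ohs} on the nominal feedback gain, when $B$ is the healthy input matrix, and on the VA gain, when $B$ is the faulty one.

\section{Coordinates for controller design}
\label{sec:design}

We first use the preview to eliminate $mp$ modes. We then assign a scale to each remaining direction, and finally construct coordinates that these scales fit at every step. Inputs may be complex in this section; real controllers are recovered in Section~\ref{sec:props}. Vector norms are Euclidean.

\subsection{Elimination of the fastest modes}

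The vector $z=A_ux_u+B_uu$ obeys $\dot z=A_uz$ between sampling instants and jumps by $B_u(u_k-u_{k-1})$ at $t_k$, where $u_{-1}\dfn0$. Let $z_k\dfn A_ux_u(t_k)+B_uu_{k-1}$, and define the following functions of $w_k$:
\begin{equation*}
  W_j\dfn e^{A_u(t_{k+p}-t_{k+j})}B_u,\qquad j=0,\ldots,p .
\end{equation*}
Let $W$ be formed by the first $mp$ rows of $[W_0\ \cdots\ W_{p-1}]$. Suppose for now that $W$ is invertible on a polydisc centred at $w=0$ that contains all windows; Lemma~\ref{lem:fix} will ensure this. Then there are unique $c_{k,j}\in\C^m$, $\zeta_k\in\C^N$, and matrices $R_j(w_k)$, $\Gamma(w_k)$, such that
\begin{align}
  \label{eq:plan}
  e^{A_u(t_{k+p}-t_k)}z_k+\sum_{j<p}W_jc_{k,j}&=\col(0,\zeta_k),\\
  \label{eq:train}
  W_p+\sum_{j<p}W_jR_j&=\col(0,\Gamma).
\end{align}
The $c_{k,j}$ are planned jumps of the input that would cancel the $mp$ fastest entries of $z$. Put $c_{k,p}\dfn0$, $R_p\dfn I$, and
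\begin{equation*}
  S\dfn\sum_{j=0}^pR_j,\qquad \hat u_k\dfn u_{k-1}+\sum_{j<p}c_{k,j}.
\end{equation*}

The matrix $R_0$ is invertible. Indeed, if $p\ge1$ and $R_0\nu=0$, then the first $mp$ rows of $\sum_{j\ge1}W_jR_j\nu$ vanish. Those rows of $[W_1\ \cdots\ W_p]$ equal $W(w_k*0)$ up to an invertible diagonal factor, so $\nu=R_p\nu=0$. Hence every input can be written uniquely as
\begin{equation}
  \label{eq:nu}
  u_k=u_{k-1}+c_{k,0}+R_0\nu_k .
\end{equation}
Add \eqref{eq:train}, applied to $\nu_k$, to \eqref{eq:plan}, and multiply by $e^{A_uh_{k+p}}$. The result is \eqref{eq:plan} at time $k+1$, with
\begin{align}
  \label{eq:red}
  \zeta_{k+1}&=e^{\bar A\tau_{k+p}}y_k,\quad
  y_k\dfn E^{-1}\big(\zeta_k+\Gamma(w_k)\nu_k\big),\\
  \label{eq:c}
  c_{k+1,j-1}&=c_{k,j}+R_j\nu_k,\quad j=1,\ldots,p,\\
  \label{eq:uhat}
  \hat u_{k+1}&=\hat u_k+S(w_k)\nu_k,
\end{align}
where $E\dfn e^{-\bar Ah}$. In \eqref{eq:red}, $\nu_k$ is chosen before $\tau_{k+p}$ is known.

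To describe the dependence on $h$, set $\lambda_{n+1}\dfn0$ and
\begin{equation*}
  \rho_i=\rho_i(h)\dfn e^{-(\lambda_i-\lambda_{i+1})h},\qquad i=1,\ldots,n .
\end{equation*}
Note that $|\rho_i|\le1$, and that $\rho_n\to0$ as $h\to\infty$.

\begin{lem}
  \label{lem:rational}
  Up to a nonzero factor, $\det W$ equals a function $\Delta(w,\rho)$ such that $\Delta$, $\Delta\Gamma$ and $\Delta(S-I)/\rho_n$ are polynomials in $\rho$ whose coefficients are entire in $w$ and independent of $h$. At $\rho=0$ we have $\Delta\ne0$ and $\Gamma=\bar B$ for all $w$.
\end{lem}
\begin{proof}
  For $p=0$ take $\Delta=1$. Otherwise, put $f_l\dfn p-j$ if column $l$ of $W$ comes from $W_j$. Entry $(i,l)$ of $W$ is $e^{\lambda_if_lh}$ times an entire function of $w$. For a permutation $\pi$, summation by parts gives
  \begin{equation*}
    \prod_ie^{\lambda_i(f_{\pi(i)}-f_i)h}=\prod_i\rho_i^{n_i},\quad
    n_i\dfn\sum_{l\le i}(f_l-f_{\pi(l)})\ge0 .
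  \end{equation*}
  All $n_i$ vanish exactly when $\pi$ preserves the blocks of size $m$. Thus $\Delta\dfn e^{-h\sum\lambda_if_i}\det W$ is a polynomial in $\rho$, and its constant term is nonzero by Assumption~\ref{ass:gen}-i).

  Now compute $R_j$, $j<p$, by Cramer's rule. Each term of a numerator has the form above with an extra factor $e^{-\lambda_i(p-j)h}$, for some $i\le mp$. This factor is a monomial in $\rho$ divisible by $\rho_n$. In row $l>mp$ of $W_jR_j$ it is multiplied by $e^{\lambda_l(p-j)h}$ and becomes $(\rho_i\cdots\rho_{l-1})^{p-j}$, which vanishes at $\rho=0$.
\end{proof}

\subsection{Selection of the scales}

The next lemma is the source of the factor $1/m$ in \eqref{eq:Lambda}. The rearrangement on which it rests is an instance of a theorem of Waldspurger on root systems \cite{waldspurger}. We include a direct proof.

\begin{lem}
  \label{lem:scales}
  Let $g_1\ge\cdots\ge g_d>0$ and $\ell\dfn\frac1m\sum_jg_j$. There exist reals $\sigma_1\le\cdots\le\sigma_N$, positive integers $\kappa_1,\ldots,\kappa_d$, and a bijective labelling of the indices $i=1,\ldots,N$ by the pairs $(j,r)$, $0\le r<\kappa_j$, such that, with $\omega_j\dfn\sigma_{m+j}-g_j$:
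  \begin{enumerate}[i)]
  \item $\sigma_i=\omega_j+r\ell$ if $i$ has label $(j,r)$, and the labels $(1,0),\ldots,(d,0)$ occur in this order;
  \item $\sigma_N=\sigma_m+\ell\le\omega_j+\kappa_j\ell$ for all $j$;
  \item $\sigma_m-\sigma_1\le\min\{g_1,(m-1)\ell\}$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Let $\alpha\dfn(\ell,\ldots,\ell,-g_1,\ldots,-g_d)\in\R^N$. Its entries sum to zero and its proper partial sums are positive. On the cone of nondecreasing vectors $\sigma$ with zero sum, summation by parts therefore gives $\langle\sigma,\alpha\rangle\le-\gamma|\sigma|$ for some $\gamma>0$. Map $\sigma$ to the nondecreasing rearrangement of $\sigma+\alpha$. This map is continuous, increases the norm by at most $|\alpha|$, and does not increase it when $|\sigma|\ge|\alpha|^2/(2\gamma)$. It thus preserves the intersection of the cone with a large ball, and has a fixed point by Brouwer's theorem. At that point, the list
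  \begin{equation*}
    \sigma_1+\ell,\ \ldots,\ \sigma_m+\ell,\ \omega_1,\ \ldots,\ \omega_d
  \end{equation*}
  is a rearrangement of $\sigma$.

  Match the list with the indices, keeping the nondecreasing numbers $\omega_j$ in order. Give label $(j,0)$ to the index matched with $\omega_j$. If $i\le m$ has label $(j,r)$, give label $(j,r+1)$ to the index matched with $\sigma_i+\ell$, which is larger than $i$. By induction every index is labelled, and i) holds.

  Every $\omega_j$ is less than $\sigma_N$, so $\sigma_N=\sigma_m+\ell$. The last label $(j,\kappa_j-1)$ belongs to an index larger than $m$, and ii) follows. Finally, $\sigma_1=\omega_1\ge\sigma_m-g_1$, and $\sigma_{i+1}\le\sigma_i+\ell$ for $i\le m$. These give iii).
\end{proof}

Exactly $m$ labels have $r\ge1$, so $\kappa_j\le m+1$. Let $M_0$ be the matrix whose row with label $(j,r)$ is $G_j\bar A^r/r!$. Each initial set of its rows is of the type in Assumption~\ref{ass:gen}-ii). Hence \emph{all leading principal minors of $M_0$ are nonzero}.

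\subsection{Invariant coordinates}

Fix a labelling as above, and regard $\rho\in\C^n$ as a free parameter. Given a $d\times N$ matrix $\Phi(w)$, holomorphic near $w=0$, we define a new one, $\T\Phi$, in three steps.
\begin{enumerate}[a)]
\item Let $M(w)$ have, as its row with label $(j,r)$, the coefficient of $\tau^r$ in the $j$-th row of $\Phi(w*\tau)e^{\bar A\tau}$.
\item Factor $M=LU$, with $L$ lower triangular and $U$ unit upper triangular. Obtain $\tilde U$ by multiplying each $U_{il}$, $i<l$, by $\rho_{mp+i}\cdots\rho_{mp+l-1}$. For $\rho=\rho(h)$ this means $\tilde U=EUE^{-1}$.
\item Write $\tilde U\Gamma=\col(X_1,X_2)$ with $X_1$ square, and set
  \begin{equation*}
    \T\Phi\dfn[\,-X_2X_1^{-1}\ \ I_d\,]\,\tilde U .
  \end{equation*}
\end{enumerate}
The construction is defined when $\Delta$, $\det X_1$ and the leading principal minors of $M$ are nonzero at $w=0$. We call these functions the \emph{denominators}. Note that $\T\Phi$ has rank $d$ and $(\T\Phi)\Gamma=0$.

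\begin{lem}
  \label{lem:fix}
  There is a trigonometric polynomial $Q\not\equiv0$ with the following property. Let $0<\varepsilon<1$ and
  \begin{equation*}
    \Nset\dfn\{h>0:|Q(h)|\ge\varepsilon\}.
  \end{equation*}
  For all large $h\in\Nset$ and every labelling, $\T$ has a fixed point $\Phi$ at $\rho=\rho(h)$. On a polydisc of fixed radius $r_0>0$, $\Phi$ is holomorphic and bounded and the denominators are bounded away from zero, uniformly in $h$ and in the labelling. If the $\lambda_i$ are real, then $Q\equiv1$, $\Phi$ is real for real $w$, and $\Phi\to G$ uniformly as $h\to\infty$.
\end{lem}
\begin{proof}
  Let $\mathcal I_l$ be the ideal of germs generated by the $(m+1)$-th powers of the last $l$ entries of $w$, with $\mathcal I_0=0$. Step a) shifts the window and uses only orders $r\le m$. Consequently, for $l\ge1$,
  \begin{equation}
    \label{eq:ideal}
    \Phi\equiv\Psi\bmod\mathcal I_l\ \Longrightarrow\
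    \T\Phi\equiv\T\Psi\bmod\mathcal I_{l-1}.
  \end{equation}
  So $\T$ induces a map $\mathcal R(\phi,\rho)$ on classes modulo $\mathcal I_p$, which we identify with matrix polynomials $\phi$ of degree at most $m$ in each variable. By Lemma~\ref{lem:rational}, $\mathcal R$ is rational, and regular where the denominators are nonzero. If $\mathcal R(\phi,\rho)=\phi$, then $p$ applications of \eqref{eq:ideal} give $\T^{p+1}\phi=\T^p\phi$. Thus $\Phi\dfn\T^p\phi$ is a fixed point of $\T$.

  Let $\mathcal W$ be the set of $\rho$ for which $\mathcal R(\cdot,\rho)$ has a fixed point with nonzero denominators and with $I-\partial_\phi\mathcal R$ invertible. By the implicit function theorem, $\mathcal W$ is open and such a fixed point continues holomorphically in $\rho$. At $\rho=0$ we have $\tilde U=I$ and $\Gamma=\bar B$, so $\mathcal R(\cdot,0)\equiv G$. For $\phi=G$ we have $M=M_0$. Hence $0\in\mathcal W$.

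  Projections of constructible subsets of complex affine space are constructible, and the Euclidean and Zariski closures of a constructible set coincide \cite[Ch.~2]{mumford}. Applied to the complement of $\mathcal W$, these facts give a polynomial $P$ with $P(0)=1$ that vanishes outside $\mathcal W$. By taking a product, one $P$ serves for the finitely many labellings.

  Each $\rho_i(h)$ either tends to zero or equals $e^{-\mathrm i\varpi_ih}$ with $\varpi_i>0$. Therefore $P(\rho(h))=Q(h)+o(1)$, where $Q$ is a trigonometric polynomial with constant term $1$. For large $h\in\Nset$, $\rho(h)$ lies in the compact subset of $\mathcal W$ defined by $|\rho_i|\le1$ and $|P|\ge\varepsilon/2$. A finite cover by local branches gives the uniform bounds. If the $\lambda_i$ are real, then $\rho(h)\to0$. We then use the branch through $(G,0)$, which is real by uniqueness.
\end{proof}

By Weyl's equidistribution theorem, the upper density of the complement of $\Nset$ tends to zero with $\varepsilon$. Some exclusion is unavoidable, since a single-input plant with complex unstable poles is not stabilisable at their pathological periods.

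From now on $\varepsilon$ is fixed, $h\in\Nset$ is large, and $|\tau_k|\le r_0/2$. For a constant $\theta\in\R$ to be chosen later, apply Lemma~\ref{lem:scales} with
\begin{equation}
  \label{eq:g}
  g_j=h\re\mu_{m+j}+\theta,\qquad \ell=\Lambda h+d\theta/m .
\end{equation}
Let $\Sigma\dfn\diag(e^{\sigma_i})$ and $\Omega\dfn\diag(e^{\omega_j})$, and define
\begin{align*}
  \xi_k&\dfn\Omega^{-1}\Phi(w_k)\zeta_k=\Omega^{-1}\Phi(w_k)Ey_k,\\
  Y_k&\dfn\Sigma^{-1}M(w_k)y_k,\qquad s_k\dfn e^{\ell}\tau_{k+p}.
\end{align*}
Let $a_k$ consist of the first $m$ entries of $\Sigma^{-1}U(w_k)y_k$. We regard $\xi_k$ as the state, $a_k$ as the input, and $s_k$ as the normalised deviation of the period.

\begin{lem}
  \label{lem:normal}
  There is $C_0$, independent of $h$ and $\theta$, such that:
  \begin{enumerate}[i)]
  \item $Y_k=H(w_k)\col(a_k,e^{-\theta}\xi_k)$ for every $y_k\in\C^N$, where $H$ is holomorphic on the polydisc and $\|H^{\pm1}\|\le C_0$.
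  \item For each $j$,
    \begin{equation}
      \label{eq:next}
      \Big|\xi_{k+1,j}-\sum_{r<\kappa_j}s_k^rY_{k,(j,r)}\Big|
      \le C_0\,\epsilon_j|s_k|^{\kappa_j}|Y_k|,
    \end{equation}
    where $\epsilon_j\dfn e^{\sigma_N-\omega_j-\kappa_j\ell}\le1$.
  \end{enumerate}
  Moreover, for given $w_k$, $\xi_k$ is a surjective linear function of $x_u(t_k)$, and $a_k$ is a linear function of $(x_u(t_k),u_k)$ that can be solved uniquely for $u_k$.
\end{lem}
\begin{proof}
  Write $\Sigma^{-1}Uy_k=\col(a_k,a'_k)$. Since $\Phi=\T\Phi$ and $\tilde UE=EU$,
  \begin{equation*}
    \xi_k=\Omega^{-1}[\,-X_2X_1^{-1}\ \ I_d\,]\,E\Sigma\col(a_k,a'_k).
  \end{equation*}
  Diagonal entry $m+j$ of $E\Sigma$ has modulus $e^{\omega_j+\theta}$. Hence $a'_k=e^{-\theta}\Theta\xi_k+Za_k$, where $\Theta$ is diagonal and unitary, and $|Z_{ji}|$ is at most a constant times $e^{-h\re(\mu_i-\mu_{m+j})}\le1$. So i) holds with
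  \begin{equation}
    \label{eq:H}
    H=\Sigma^{-1}L\Sigma\begin{bmatrix}I&0\\Z&\Theta\end{bmatrix}.
  \end{equation}
  The matrices $\Sigma^{-1}L^{\pm1}\Sigma$ are bounded because $L^{\pm1}$ are bounded and lower triangular, and $\sigma$ is nondecreasing.

  For ii), expand $\xi_{k+1}=\Omega^{-1}\Phi(w_k*\tau)e^{\bar A\tau}y_k$ in $\tau=\tau_{k+p}$. By Lemma~\ref{lem:scales}-i), the first $\kappa_j$ terms of entry $j$ form the sum in \eqref{eq:next}. By Cauchy's estimate, the remainder is at most a constant times $e^{-\omega_j}|\tau|^{\kappa_j}|y_k|$, and
  \begin{equation}
    \label{eq:ybound}
    |y_k|\le\|M^{-1}\|\,e^{\sigma_N}|Y_k| .
  \end{equation}

  For the last assertion, add a vector $v$ to $u_{k-1}$, keeping $x_u(t_k)$ and $u_k$ fixed. If $p\ge1$, only $c_{k,0}$ changes, by $-v$. If $p=0$, then $\zeta_k$, $\hat u_k$ and $\nu_k$ change by $\Gamma v$, $v$ and $-v$. In both cases $y_k$ and $\xi_k$ are unaffected. Surjectivity follows from \eqref{eq:plan} and the rank of $\Phi$. Solvability follows from the invertibility of $R_0$ and $X_1$.
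\end{proof}

\section{Closed-loop limits under VSR}
\label{sec:props}

We now give the main results. Theorem~\ref{thm:upper} bounds the margins from above, Theorem~\ref{thm:lower} bounds them from below, and Theorem~\ref{thm:single} identifies the constant for a single actuator. Constants may depend on the plant, $p$ and $\varepsilon$, but never on $h$. The letter $C$ denotes such a constant, whose value may change between occurrences.

\subsection{Periods that defeat every controller}

\begin{thm}
  \label{thm:upper}
  Under Assumptions~\ref{ass:poles} and~\ref{ass:gen}, there is $C_1>0$ such that the following holds for all large $h\in\Nset$. Let
  \begin{equation*}
    \Hset=\big\{h+\tfrac{i}{m}C_1e^{-\Lambda h}:i=0,\ldots,m\big\}.
  \end{equation*}
  For every controller with preview $p$, and every $x(0)$ outside a proper subspace, some sequence of periods in $\Hset$ makes $x(t_k)$ grow exponentially. In particular, $\db(h)\le C_1e^{-\Lambda h}$.
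\end{thm}
\begin{proof}
  Let $s_k$ take the values $bi/m$, $i=0,\ldots,m$, where $0<b\le1$. Once $u_k$ has been chosen, $Y_k$ is fixed while $s_k$ is still free. Let $\Xi$ be the largest of the $m+1$ possible values of $|\xi_{k+1}|$.

  The polynomial in \eqref{eq:next} has degree at most $m$. Lagrange interpolation therefore gives
  \begin{equation*}
    b^r|Y_{k,(j,r)}|\le C\big(\Xi+b^{\kappa_j}|Y_k|\big),\qquad r<\kappa_j .
  \end{equation*}
  Thus $|Y_k|\le Cb^{-m}\Xi+Cb|Y_k|$, with $C$ independent of $b$ and $\theta$. Fix $b$ so that $Cb\le1/2$. By Lemma~\ref{lem:normal}-i),
  \begin{equation*}
    \Xi\ge\frac{b^m}{2C}|Y_k|\ge\frac{b^me^{-\theta}}{2CC_0}|\xi_k| .
  \end{equation*}
  Fix $\theta$ so negative that the last factor is at least $2$. By \eqref{eq:g}, the periods in use are those of $\Hset$ with $C_1=be^{-d\theta/m}$.

  Take $w_0=0$ and select at each step the $s_k$ that attains $\Xi$. Then $|\xi_k|\ge2^k|\xi_0|$. There are finitely many windows, so by Lemma~\ref{lem:normal}, $|\xi_k|$ is at most a fixed multiple of $|x(t_k)|$. By the same lemma, $\xi_0\ne0$ outside a proper subspace.
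\end{proof}

\subsection{Boundedness and setpoint tracking}

Driving $\xi_k$ to zero brings the plant to rest. To reach the setpoint, the controller must also regulate the level stored in the hold. For this purpose define $\Lambda^*\dfn\Lambda$ if $p=0$ or $m\le2$, and otherwise
\begin{equation*}
  \Lambda^*\dfn\max\{\Lambda,\ \re\lambda_{m(p+1)+1}\}.
\end{equation*}

\begin{thm}
  \label{thm:lower}
  Under Assumptions~\ref{ass:poles} and~\ref{ass:gen}, there is $c>0$ such that the following hold for all large $h\in\Nset$.
  \begin{enumerate}[i)]
  \item A linear controller with preview $p$ makes $(x,u)$ converge exponentially to an equilibrium for all sequences with $|\tau_k|\le ce^{-\Lambda h}$. Consequently,
    \begin{equation*}
      c\,e^{-\Lambda h}\le\db(h)\le C_1e^{-\Lambda h}.
    \end{equation*}
  \item A real scheduled gain makes \eqref{eq:cl} exponentially stable, uniformly over all sequences with $|\tau_k|\le ce^{-\Lambda^*h}$. Consequently,
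    \begin{equation*}
      c\,e^{-\Lambda^*h}\le\ds(h)\le C_1e^{-\Lambda h}.
    \end{equation*}
  \end{enumerate}
\end{thm}
\begin{proof}
  If $a_k=0$ and $|s_k|\le1$, Lemma~\ref{lem:normal} gives $|\xi_{k+1}|\le Ce^{-\theta}|\xi_k|$, with $C$ independent of $\theta$. Fix $\theta$ so that $Ce^{-\theta}$ and $C_0e^{-\theta}$ are at most $1/2$. From now on constants may depend on $\theta$, but not on $c$. In both parts $|s_k|\le Cc\le1$ for small $c$.

  For i), apply $a_k=0$. Then $\xi_k$, $y_k$ and $\zeta_k$ decay exponentially. So does $\nu_k$, by \eqref{eq:red}, because $X_1^{-1}[\,I\ 0\,]\tilde U$ is a bounded left inverse of $\Gamma$. By \eqref{eq:c}, \eqref{eq:plan} and \eqref{eq:nu}, so do $c_{k,j}$, $z_k$ and $u_k-u_{k-1}$. Hence $u$ and $x_u=A_u^{-1}(z-B_uu)$ converge exponentially, and the stable modes follow. If this input is complex, apply its real part. Since the plant and $x(0)$ are real, the result is the real part of the trajectory.

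  We prove ii) in three steps. We use twice the fact that a bounded matrix whose determinant tends to $1$ has a bounded inverse. Superscripts $0$ and $1$ denote the parts of a vector or matrix whose labels have $r=0$ and $r\ge1$, respectively. Let $\delta\dfn ce^{-\Lambda^*h}$.

  \emph{Step 1: a coordinate for the hold.} With $D\dfn\Gamma S^{-1}$, define
  \begin{align*}
    \eta_k&\dfn D(w_k)\hat u_k-\zeta_k=D(w_k)\hat u_{k+1}-Ey_k,\\
    q_k&\dfn(\Sigma^1)^{-1}M^1(0)(I-E)^{-1}\eta_k\in\C^m .
  \end{align*}
  As in the proof of Lemma~\ref{lem:normal}, these depend only on $x_u(t_k)$ and $w_k$.

  Since $M^0(0)\Gamma(0)=\Phi(0)\Gamma(0)=0$, while $M$ and $\Gamma$ have bounded left inverses, $M^1(0)\Gamma(0)$ has a bounded inverse. Also $E\to0$, $S\to I$ and $w_k\to0$ as $h\to\infty$. With \eqref{eq:ybound}, it follows that
  \begin{equation}
    \label{eq:ubound}
    |\hat u_{k+1}|+|y_k|\le Ce^{\sigma_N}(|q_k|+|Y_k|).
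  \end{equation}
  By \eqref{eq:red},
  \begin{multline*}
    \eta_{k+1}-\eta_k=-(I-E)y_k-(e^{\bar A\tau_{k+p}}-I)y_k\\
    +\big(D(w_{k+1})-D(w_k)\big)\hat u_{k+1}.
  \end{multline*}
  Write $q_{k+1}=q_k-Y_k^1+e_k$. The functions $D$ and $M$ are uniformly Lipschitz, and $\|(\Sigma^1)^{-1}\|\le e^{-\sigma_1-\ell}$. Since $\sigma_N=\sigma_m+\ell$, we obtain
  \begin{equation}
    \label{eq:err}
    |e_k|\le C\delta e^{\sigma_m-\sigma_1}(|q_k|+|Y_k|).
  \end{equation}
  If $p\ge1$, Lemma~\ref{lem:scales}-iii) and the definition of $\Lambda^*$ turn this into
  \begin{equation}
    \label{eq:err2}
    |e_k|\le Cc\,(|q_k|+|Y_k|).
  \end{equation}

  We claim that \eqref{eq:err2} also holds for $p=0$. In this case $D$ and $M$ are constant, and the rows of $M$ are $\Phi_j\bar A^r/r!$. In the norm $|y|_*\dfn|\Sigma^{-1}My|$,
  \begin{equation*}
    |e_k|\le|(I-E)^{-1}(e^{\bar A\tau_k}-I)y_k|_* .
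  \end{equation*}
  The matrix $e^{-\ell}\bar A$ is bounded in this norm. Indeed, coordinate $(j,r)$ of $e^{-\ell}\bar Ay$ is $r+1$ times coordinate $(j,r+1)$ of $y$ if $r+1<\kappa_j$, and otherwise has modulus at most $C\epsilon_j|y|_*$. Coordinate $(j,r)$ of $Ey$ is $e^{-\omega_j}\Phi_jE(e^{-\ell}\bar A)^ry/r!$, and Lemma~\ref{lem:normal}-i) gives $|\Omega^{-1}\Phi Ey'|\le C|y'|_*$ for every $y'$. So $E$ is bounded as well, and so is $(I-E)^{-1}$, because $\det(I-E)\to1$. Therefore $|e_k|\le C|s_k||Y_k|$, which proves the claim.

  \emph{Step 2: feedback.} For $w=0$, write Lemma~\ref{lem:normal}-i) as
  \begin{equation*}
    Y^0=\mathsf A\xi+\mathsf Ba,\qquad Y^1=\mathsf C\xi+\mathsf Da .
  \end{equation*}
  These matrices are bounded, and $\|\mathsf A\|\le1/2$. We show that $\mathsf G\dfn\mathsf D+\mathsf C(I-\mathsf A)^{-1}\mathsf B$ has a bounded inverse.

  Given $a$, take $\xi=(I-\mathsf A)^{-1}\mathsf Ba$, so that $Y^0=\xi$ and $Y^1=\mathsf Ga$. We also have $\xi=\Pi^0Y^0+\Pi^1Y^1$, where $\Pi^0$ and $\Pi^1$ are the column blocks of the bounded matrix
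  \begin{equation*}
    e^\theta[\,0\ I_d\,]H(0)^{-1}=\Omega^{-1}\Phi(0)EM(0)^{-1}\Sigma .
  \end{equation*}
  Since $\Sigma^0=\Omega$, the matrix $\Pi^0$ is similar to one that tends to zero. Thus $\det(I-\Pi^0)\to1$, and $(I-\Pi^0)Y^0=\Pi^1Y^1$ yields $|a|\le C|Y|\le C|\mathsf Ga|$, as required.

  We now use a forwarding change of variable (cf.\ \cite{mazenc}) and set
  \begin{equation*}
    \tilde q_k\dfn q_k-\mathsf C(I-\mathsf A)^{-1}\xi_k,\qquad
    a_k=\mathsf G^{-1}\tilde q_k .
  \end{equation*}
  By \eqref{eq:next}, \eqref{eq:err2} and $\|H(w_k)-H(0)\|\le C\delta$, the closed loop is
  \begin{equation*}
    \xi_{k+1}=\mathsf A\xi_k+\mathsf B\mathsf G^{-1}\tilde q_k,\qquad \tilde q_{k+1}=0,
  \end{equation*}
  up to errors bounded by $Cc(|\xi_k|+|\tilde q_k|)$. Let $V_k\dfn|\xi_k|^2+C_2|\tilde q_k|^2$, with a constant $C_2\ge1+4\|\mathsf B\mathsf G^{-1}\|^2$. Without the errors, $V_{k+1}\le V_k/2$. Hence $V_{k+1}\le3V_k/4$ for small $c$.

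  \emph{Step 3: the full state and a real gain.} Fix $h$. If $p=0$, then $V_k=0$ forces $y_k=0$ and $u_k=0$ by \eqref{eq:ubound}, so $V_k$ is positive definite in $x_u(t_k)$. If $p\ge1$, replace $V_k$ by
  \begin{equation*}
    V_k+\gamma\big(|\zeta_k|^2+|\hat u_k|^2\big)
    +\sum_{j=1}^{p-1}\gamma^{p-j+1}|c_{k,j}|^2 ,
  \end{equation*}
  which is positive definite in $x_u(t_k)$ by \eqref{eq:plan}. By \eqref{eq:ubound}, $|\zeta_{k+1}|^2+|\hat u_{k+1}|^2$ is at most a multiple of $V_k$. By \eqref{eq:c} and \eqref{eq:uhat}, the added terms at time $k+1$ are then $O(\gamma)$ times the new function at time $k$. So this function also contracts when $\gamma>0$ is small.

  In a real basis of the unstable part, write the function as $x_u^*\mathsf X(w_k)^{-1}x_u$. Let $K(w_k)$ be the gain defined by Step 2, and let $\mathsf Y\dfn K\mathsf X$. Contraction by a factor $\beta<1$ is equivalent to the Hermitian inequality
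  \begin{equation}
    \label{eq:lmi}
    \begin{bmatrix}
      \beta\mathsf X(w_k)&*\\
      A^{h_k}\mathsf X(w_k)+B^{h_k}\mathsf Y(w_k)&\mathsf X(w_{k+1})
    \end{bmatrix}\ge0,
  \end{equation}
  with $A^{h_k}$ and $B^{h_k}$ restricted to that part. The coefficients are real, so $\re\mathsf X>0$ and $\re\mathsf Y$ also satisfy \eqref{eq:lmi}. They are continuous on the compact set of windows. The real gain $(\re\mathsf Y)(\re\mathsf X)^{-1}$ therefore makes the unstable part uniformly exponentially stable, and the stable modes are driven by an exponentially decaying input.
\end{proof}

Inequality \eqref{eq:lmi} is a window-dependent LMI of the kind used in \cite{daafouz,essick}. Whenever $\Lambda^*=\Lambda$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that design by this LMI loses at most a constant factor in the margin against all nonlinear controllers. For $p=0$, a constant gain with a common quadratic Lyapunov function suffices.

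For $p=1$, apply the theorems to the actuators that survive a fault. The VA gains of Section~\ref{sec:va} then exist for every set of periods within $ce^{-\Lambda^*h}$ of $h$. For the set in Theorem~\ref{thm:upper} they do not exist, and no other reconfiguration mechanism with the same preview can take their place.

\subsection{Exact constant for one actuator}

\begin{thm}
  \label{thm:single}
  Let $m=1$, let $(A,B)$ be stabilisable, and let Assumption~\ref{ass:poles} hold with real $\lambda_1,\ldots,\lambda_n$. As $h\to\infty$, both $\db(h)$ and $\ds(h)$ equal
  \begin{equation}
    \label{eq:sharp}
    (1+o(1))\,\frac{e^{-(\lambda_{p+2}+\cdots+\lambda_n)h}}{\lambda_{p+1}-\lambda_{p+2}} .
  \end{equation}
  The upper bound needs only two periods, and the lower bound is attained by scheduled gains.
\end{thm}
\begin{proof}
  Assumption~\ref{ass:gen} holds by Lemma~\ref{lem:gen}, and all coordinates are real. Take $\theta=0$ and $\sigma_{j+1}=\sigma_j+g_j$. Give label $(j,0)$ to each index $j\le d$ and label $(1,1)$ to the index $N$. This choice has the properties in Lemma~\ref{lem:scales}.

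  As $h\to\infty$, every $\epsilon_j$ tends to zero. By \eqref{eq:H}, $H\to\diag(l_1,\ldots,l_N)$, where the $l_i$ are the pivots of $M_0$. Here $l_1=G_{11}$. Subtracting $\mu_2$ times the first row of $M_0$ from the last gives $\det M_0=\pm(\mu_1-\mu_2)G_{11}$. Hence $|l_2\cdots l_N|=\lambda_{p+1}-\lambda_{p+2}$.

  Omit the time index, and put $\chi_j\dfn l_{j+1}\cdots l_N\xi_j$, $\tilde a\dfn l_1\cdots l_Na$ and $\tilde s\dfn l_2\cdots l_Ns$. For bounded $\tilde s$, Lemma~\ref{lem:normal} gives
  \begin{equation*}
    \chi_1^+=\tilde a+\tilde s\chi_d,\qquad \chi_j^+=\chi_{j-1},\quad j=2,\ldots,d,
  \end{equation*}
  up to errors $o(1)(|\tilde a|+|\chi|)$. The derivation of \eqref{eq:err} applies for any fixed $\theta$ and any $\delta\to0$. Since $\sigma_m=\sigma_1$, it gives $q^+=q-\chi_d$, up to $o(1)(|\tilde a|+|\chi|+|q|)$. It remains to show that the critical value of $|\tilde s|$ is $1$.

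  Let $\tilde s=\pm b$ with $b>1$, and choose the sign so that $|\tilde a+\tilde s\chi_d|=|\tilde a|+b|\chi_d|$. For $\beta\dfn b^{1/d}$ and $V\dfn\sum_j\beta^{j-1}|\chi_j|$,
  \begin{equation*}
    V^+\ge|\tilde a|+\beta V-o(1)(|\tilde a|+V).
  \end{equation*}
  So $V$ grows exponentially under every controller when $h$ is large.

  Now let $|\tilde s|\le b$ with $0<b<1$. Put $\beta\dfn b^{2/(d+1)}$ and $\tilde q\dfn q-\sum_j\chi_j$, and apply $\tilde a=(1-\beta)\tilde q$. Without the errors, $\tilde q^+=\beta\tilde q-\tilde s\chi_d$, and
  \begin{equation*}
    (\chi_1^+)^2+\frac{1-\beta}{\beta}(\tilde q^+)^2
    =(1-\beta)\tilde q^2+\frac{\tilde s^2}{\beta}\chi_d^2 .
  \end{equation*}
  Thus $V\dfn\sum_j\beta^{j-1}\chi_j^2+\frac{1-\beta}{\beta}\tilde q^2$ satisfies $V^+\le(\beta+o(1))V$ when the errors are included. Step 3 of the proof of Theorem~\ref{thm:lower} completes the argument.
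\end{proof}

\section{Example}
\label{sec:example}

Consider first unstable poles $5,4,3,2,1$ and two generic actuators. The setpoint margin is of order $e^{-3h}$ under jitter and $e^{-h/2}$ under controller-driven sampling. After one actuator is lost, the margin under controller-driven sampling falls to $e^{-6h}$. Deciding two or three periods in advance raises it to $e^{-3h}$ or $e^{-h}$.

The obstruction can be checked by hand, at finite $h$, for
\begin{equation*}
  A=\diag(3,2,1),\quad
  B=\begin{pmatrix}1&0\\1&0\\1&1\end{pmatrix},\quad
  \Hset=\{3,\ 3.11\},
\end{equation*}
with $p=1$. The fault is the loss of the second actuator.

The healthy plant admits a scheduled gain. Choose the first input so that $3x_1=2(1+\gamma)x_2$ at the next instant, and the second so that $x_3=0$ there. On this line, each step multiplies the state by
\begin{equation*}
  1-\gamma\Big(\frac1{e^{2h_k}-1}-\frac{1+\gamma}{e^{3h_k}-1}\Big)^{-1},
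\end{equation*}
which lies in $(0,1)$ for both periods if $\gamma>0$ is small. The faulty plant is controllable under uniform sampling with either period, and it has an equilibrium for every setpoint of $x_1$.

Now let the periods vary after the fault. Put $r_k=e^{-h_k}$, let $z$ be the value of $\dot x$ just after $t_k$, and define
\begin{equation*}
  \xi_k=z_1-(1+r_k)z_2+r_kz_3 .
\end{equation*}
This quantity does not depend on $u_k$, and direct substitution gives
\begin{equation*}
  \xi_{k+1}=r_k^{-3}\big[\xi_k+(1-r_kr_{k+1})(z_2-r_kz_3)\big].
\end{equation*}
Write this for $r_{k+1}=e^{-3}$ and for $r_{k+1}=e^{-3.11}$, and eliminate $z_2-r_kz_3$. Whatever $u_k$ is, one of the two periods gives
\begin{equation*}
  |\xi_{k+1}|\ge\frac{e^{-3}-e^{-3.11}}{2e^{-6}}\,|\xi_k|\ge1.04\,|\xi_k| .
\end{equation*}
So no reconfiguration keeps the state bounded, although the periods differ by less than $4\%$. For comparison, the leading term of \eqref{eq:sharp} at $h=3.055$ puts the critical difference between the periods at $2e^{-h}\approx0.094$.

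The hypothesis on the VA gains in \cite{ohs} is therefore a separate requirement. It does not follow from feasibility of VSR control for the healthy plant together with feasibility of reconfiguration under uniform sampling.

\section{Conclusions}
\label{sec:conclusions}

Under Assumptions~\ref{ass:poles} and~\ref{ass:gen}, and for large nonresonant nominal periods, we have determined up to constant factors how much the sampling period may vary if the state is to stay bounded. The answer, $e^{-\Lambda h}$ with $\Lambda$ as in \eqref{eq:Lambda}, quantifies both the cost of losing an actuator and the benefit of deciding periods in advance. Scheduled gains reach the setpoint for variations of the same order when $p=0$, when $m\le2$, or when $\re\lambda_{m(p+1)+1}\le\Lambda$. Outside these cases we have only located the exponent of the setpoint margin between $\Lambda$ and $\Lambda^*$. Closing that gap, and treating repeated or imaginary poles and nongeneric input matrices, are left for future work.

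\begin{thebibliography}{99}

\bibitem{alves}
T.~Alves Lima, M.~Della Rossa, and A.~Girard.
Feedback stabilization of switched systems: Memory is not needed.
arXiv:2605.19709, 2026.

\bibitem{daafouz}
J.~Daafouz, P.~Riedinger, and C.~Iung.
Stability analysis and control synthesis for switched systems: A switched Lyapunov function approach.
\emph{IEEE Trans. Automat. Control}, 47, 2002.

\bibitem{elia}
N.~Elia and S.~K. Mitter.
Stabilization of linear systems with limited information.
\emph{IEEE Trans. Automat. Control}, 46, 2001.

\bibitem{essick}
R.~Essick, J.-W. Lee, and G.~E. Dullerud.
Control of linear switched systems with receding horizon modal information.
\emph{IEEE Trans. Automat. Control}, 59, 2014.

\bibitem{ho}
H.~Haimovich and E.~N. Osella.
On controller-driven varying-sampling-rate stabilization via Lie-algebraic solvability.
\emph{Nonlinear Analysis: Hybrid Systems}, 7, 2013.

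\bibitem{hetel}
L.~Hetel, C.~Fiter, H.~Omran, A.~Seuret, E.~Fridman, J.-P. Richard, and S.~I. Niculescu.
Recent developments on the stability of systems with aperiodic sampling: An overview.
\emph{Automatica}, 76:309--335, 2017.

\bibitem{mazenc}
F.~Mazenc and L.~Praly.
Adding integrations, saturated controls, and stabilization for feedforward systems.
\emph{IEEE Trans. Automat. Control}, 41, 1996.

\bibitem{middleton}
R.~H. Middleton and D.~E. Miller.
On the achievable delay margin using LTI control for unstable plants.
\emph{IEEE Trans. Automat. Control}, 52, 2007.

\bibitem{mumford}
D.~Mumford.
\emph{Algebraic Geometry I: Complex Projective Varieties}.
Springer, 1976.

\bibitem{nair}
G.~N. Nair and R.~J. Evans.
Stabilizability of stochastic linear systems with finite feedback data rates.
\emph{SIAM J. Control Optim.}, 43, 2004.

\bibitem{okano}
K.~Okano, M.~Wakaiki, G.~Yang, and J.~P. Hespanha.
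Stabilization of networked control systems under clock offsets and quantization.
\emph{IEEE Trans. Automat. Control}, 63, 2018.

\bibitem{ohs}
E.~N. Osella, H.~Haimovich, and M.~M. Seron.
Fault-tolerant control under controller-driven sampling using virtual actuator strategy.
arXiv:1305.3252, 2013.

\bibitem{qiu}
L.~Qiu, G.~Gu, and W.~Chen.
Stabilization of networked multi-input systems with channel resource allocation.
\emph{IEEE Trans. Automat. Control}, 58, 2013.

\bibitem{sala}
A.~Sala.
Computer control under time-varying sampling period: An LMI gridding approach.
\emph{Automatica}, 41, 2005.

\bibitem{schwarzmann}
D.~Schwarzmann and J.~Lunze.
Robust control design for LTI systems with sampling-time jitter.
arXiv:2611.17046, 2026.

\bibitem{sevim}
U.~Sevim and L.~Goren-Sumer.
Singular value assignment for nonuniformly sampled systems: Stabilization and control.
arXiv:1706.00967, 2017.

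\bibitem{steffen}
T.~Steffen.
\emph{Control Reconfiguration of Dynamical Systems}.
Springer, 2005.

\bibitem{waldspurger}
J.-L. Waldspurger.
Une remarque sur les syst\`emes de racines.
\emph{J. Lie Theory}, 17, 2007.

\end{thebibliography}

\end{document}
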